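# Identifying Geometric Representations of Objects via a Single Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Reichlin, Marchetti, Yin, Varava and Kragic that an injective, equivariant representation compatible with contact recovers the positions of an agent and an object up to translation. We give a proof that starts with the agent placed on the object and uses four explicit actions, with no construction of paths and no appeal to connectedness. The published statement needs one correction, as a linear counterexample shows: the translation vector may differ between object positions that no chain of interactions links. Under the original hypotheses our argument determines all admissible representations, so it gives the published conclusion in every case where that conclusion is true.

## 1 Introduction

Observations alone do not determine the factors that generated them [3]. An agent, however, also knows its own actions, and these can reveal where it is [4]. Reichlin et al. [6] extend this principle to an object that moves, in an unknown way, only when touched. Their main theorem asserts that three conditions on a representation force it to equal the true state up to a translation.

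Their proof is the only one we know. It supposes that the object is misrepresented at some state and sends the agent on a round trip from there. A first polygonal path hits the object while avoiding its represented position. A second path, chosen after the collision, returns to the start while avoiding two points. The trip changes the state but not its representation, contradicting injectivity.

We keep their idea of contradicting injectivity with an unregistered collision, and make two changes. First, we start where agent and object coincide, which removes the outward path. Second, we compare two routes to the same point, which removes the return path. Three actions along one short segment settle this state. Every other state with the same object position is then one action away.

The theorem cannot be proved exactly as printed, because it is false for some dynamics. We prove it with the same hypotheses and with one translation vector for each *orbit* of the object, and we show that nothing stronger follows. The contributions are:

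- A short, self-contained proof of the guarantee of [6], valid in every dimension and without connectedness.
- A counterexample to the printed statement, and an exact description of when its conclusion holds.

## 2 Related Work

**Equivariant Representation Learning.** Marchetti et al. [4] show that, for free group actions, equivariance determines the pose up to one group element per orbit. Pérez Rey et al. [5] treat actions with stabilizers, and Ahuja et al. [1] relate identifiability to the equivariances of known mechanisms. Our orbit-dependent translation is the analogue of the orbit-dependent change of frame in [4]. We use none of these results, since contact dynamics need not be a group action.

**Localization from Contact.** The setting, the three conditions and the use of injectivity all come from [6]. That paper states its third condition as an implication in the main text and strengthens it to an equivalence in its appendix. We assume only the implication, and so cover both versions. In a different problem, Li et al. [2] recover relative positions from a history of pairwise collisions, and obtain uniqueness exactly when the collision graph is connected. Having a single orbit plays a similar role here.

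## 3 Formalism and Assumptions

We adopt the setting of [6], writing $x$ for the position of the agent and $y$ for that of the object. The state space is
$$\mathcal S=\mathcal S_{\rm int}\times\mathcal S_{\rm ext},$$
where both factors are nonempty subsets of $\mathbb R^n$, $n\ge1$. An action $a\in\mathbb R^n$ is *valid* at $s=(x,y)$ if $x+a\in\mathcal S_{\rm int}$. It then leads to a state $a\cdot s=(x+a,y')$. States are observed through an injective map $\omega$ with image $\mathcal O$, and we set $a\cdot\omega(s)=\omega(a\cdot s)$.

The first assumption is weaker than in [6], where $\mathcal S_{\rm int}$ is also required to be connected.

**Assumption 1** (Openness). *The set $\mathcal S_{\rm int}$ is open.*

During an action the agent sweeps the open segment $\lfloor x,x+a\rfloor=\{x+ta:0<t<1\}$. For $a\ne0$ this segment contains neither endpoint.

**Assumption 2** (Contact). *Whenever $a\cdot(x,y)=(x+a,y')$, we have $y'\ne y$ exactly when $y\in\lfloor x,x+a\rfloor$.*

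Nothing else is assumed about $y'$. The last assumption makes $(y,y)$ a state for every object position $y$.

**Assumption 3** (Reachability). *$\mathcal S_{\rm ext}\subseteq\mathcal S_{\rm int}$.*

## 4 Method

### 4.1 Representations and Equivariance

A *representation* is a map $\varphi:\mathcal O\to\mathbb R^n\times\mathbb R^n$, and we call its values *codes*. For an observation $o$ and a valid action $a$, write $\varphi(o)=(z_{\rm int},z_{\rm ext})$ and $\varphi(a\cdot o)=(z'_{\rm int},z'_{\rm ext})$.

**Definition 1.** The representation is *equivariant* if $z'_{\rm int}=z_{\rm int}+a$ for every $o$ and every valid $a$.

**Definition 2.** Link $y$ to $y'$ if some action, at some state, moves the object from $y$ to $y'$. The *orbits* are the classes of the equivalence relation on $\mathcal S_{\rm ext}$ generated by these links.

**Theorem 4.** *Under Assumptions 1–3, let $\varphi$ be a representation such that:*

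1. *$\varphi$ is equivariant,*
2. *$\varphi$ is injective,*
3. *for every $o$ and every valid $a$, $z'_{\rm ext}=z_{\rm ext}$ or $z_{\rm ext}\in\lfloor z_{\rm int},z_{\rm int}+a\rfloor$.*

*Then there is a map $h:\mathcal S_{\rm ext}\to\mathbb R^n$, constant on each orbit, with*
$$\varphi(\omega(x,y))=\big(x+h(y),\;y+h(y)\big)\qquad\text{for all }(x,y)\in\mathcal S.\tag{1}$$
*The vector $h$ is constant, making $\varphi\circ\omega$ a translation and hence an isometry, if and only if $z_{\rm int}$ does not depend on the position of the object. This is automatic when there is a single orbit.*

The proof is in the Appendix. For any dynamics, Equation (1) gives $z_{\rm int}-z_{\rm ext}=x-y$. Thus the relative position, on which the evaluation metric of [6] is based, is always recovered exactly.

### 4.2 The Role of Orbits

The statement in [6] claims that $h$ is always constant. Its proof begins by fixing a state $(x^0,y^0)$ and applying the action $x-x^0$ in order to compute $z_{\rm int}$ at $(x,y)$. That action brings the agent to $x$, but it need not bring the object to $y$. The step therefore tacitly assumes that $z_{\rm int}$ does not depend on $y$.

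If this assumption is granted, Theorem 4 gives the published conclusion in full. If it is not, Theorem 4 is the best possible statement:

**Proposition 5.** *Under Assumptions 1–3:*

*(i) The representations satisfying conditions 1–3 are exactly those of the form (1) with $h$ constant on orbits and $y\mapsto y+h(y)$ injective. All of them satisfy the stronger form of condition 3: $z'_{\rm ext}\neq z_{\rm ext}$ if and only if $z_{\rm ext}\in\lfloor z_{\rm int},z_{\rm int}+a\rfloor$.*

*(ii) If $\mathcal S_{\rm ext}$ is bounded and has more than one orbit, then $\varphi\circ\omega$ fails to be an isometry for some such representation.*

The proposition only establishes sharpness. The proof of Theorem 4 does not use it.

## 5 Examples

### 5.1 Sprites

Consider a pointlike version of the Sprites environment of [6], in which contact can send the object to any other position. Random outcomes are covered by Remark 1 in the Appendix. There is a single orbit, so conditions 1–3 force $\varphi\circ\omega$ to be a translation, as stated in [6].

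### 5.2 Rails

Let $\mathcal S_{\rm int}=\mathcal S_{\rm ext}=(0,1)^2$ and let $\omega$ be the identity. Suppose contact moves the object from $(y_1,y_2)$ to $(y_1,y_2/2)$, so that it stays on a vertical rail. All assumptions of [6] hold. Put
$$\varphi(x,y)=\big((x_1+y_1,\;x_2),\;(2y_1,\;y_2)\big).$$
This is Equation (1) with $h(y)=(y_1,0)$. No action changes $h$, and $y\mapsto(2y_1,y_2)$ is injective. By Proposition 5(i), $\varphi$ satisfies conditions 1–3, with either form of condition 3.

However, changing $y_1$ by $t$ moves the code by $\sqrt5\,|t|$. Hence $\varphi$ is neither a translation nor an isometry, and both printed versions of the theorem fail for this dynamics.

## 6 Conclusions and Future Work

One collision, arranged from the state where agent and object coincide, is enough to identify the representation. What remains undetermined is one translation per orbit.

The argument relies on the pointlike model of [6], in which agent and object may share a position. It would be interesting to find an equally short argument for extended bodies, which [6] treats experimentally but not in its theorem.

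## 7 Appendix

### 7.1 Proofs of Theoretical Results

**Theorem 4** (restated). *Conditions 1–3 imply Equation (1) with $h$ constant on orbits. Moreover, $h$ is constant if and only if $z_{\rm int}$ does not depend on $y$, and this holds when there is a single orbit.*

*Proof.* Fix $y\in\mathcal S_{\rm ext}$ and let $(c,p)$ be the code of the state $(y,y)$.

We claim that $p=c$. Otherwise, by openness, choose $a$ with $0<|a|<|p-c|$ and $y\pm a\in\mathcal S_{\rm int}$, and compare the two routes
$$(y,y)\xrightarrow{\;a\;}(y+a,\,y),\qquad\qquad (y,y)\xrightarrow{\,-a\,}(y-a,\,y)\xrightarrow{\;2a\;}(y+a,\,y').$$
Only the action $2a$ crosses the object, so $y'\ne y$. By condition 1, the agent's code stays within distance $|a|$ of $c$ along both routes, and so never crosses $p$. By condition 3, the object's code therefore remains $p$. The two distinct final states both have code $(c+a,p)$, contradicting injectivity.

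Now take $x\in\mathcal S_{\rm int}$ with $x\neq y$, and apply the action $x-y$ to the state $(y,y)$, whose code is $(c,c)$. An open segment omits its starting point, so neither the object nor its code moves. Hence $(x,y)$ has code $(c+x-y,\;c)$, which is also true for $x=y$. This is Equation (1) with $h(y)=c-y$.

Finally, $z_{\rm int}=x+h(y)$ is independent of $y$ exactly when $h$ is constant. For any transition $(x,y)\to(x+a,y')$, condition 1 reads $h(y')=h(y)$, so $h$ is constant on orbits. ∎

*Proof of Proposition 5.* (i) Suppose conditions 1–3 hold. Theorem 4 gives Equation (1). The code of $(y,y)$ is $(y+h(y),y+h(y))$, so $y\mapsto y+h(y)$ is injective.

Conversely, let $\varphi$ have the stated form. The component $z_{\rm ext}$ determines $y$, and then $z_{\rm int}$ determines $x$, so $\varphi$ is injective. In any transition, both positions are shifted by the same vector $h(y)=h(y')$ before and after the action. This gives equivariance, and it turns Assumption 2 into the stronger form of condition 3.

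(ii) Let $D$ be the diameter of $\mathcal S_{\rm ext}$ and choose $k\in\mathbb R^n$ with $|k|>D$. Put $h=0$ on one orbit and $h=k$ elsewhere. Then $y\mapsto y+h(y)$ is injective, so (i) applies. If $h(y)=0$ and $h(\tilde y)=k$, the states $(x,y)$ and $(x,\tilde y)$ are at distance at most $D$, while their codes are at distance at least $|k|>D$. ∎

### 7.2 Variants of the Model

**Remark 1** (Random dynamics). The proof uses nothing about the outcome of the collision except $y'\ne y$. It therefore applies unchanged to random dynamics, provided Assumption 2 and conditions 1 and 3 hold for every possible outcome. Orbits are then generated by all possible outcomes.

**Remark 2** (The null action). We derived Equation (1) from nonzero actions only, so it does not matter how $\lfloor x,x\rfloor$ is understood. Read literally, the definition in [6] gives $\lfloor x,x\rfloor=\{x\}$, and then the claim $p=c$ takes just one action. The action $0$ moves the object at $(y,y)$ and leaves the agent's code at $c$. By injectivity the object's code changes, so condition 3 gives $p\in\lfloor c,c\rfloor=\{c\}$.
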